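# The Stochastic Gradient Complexity of Non-smooth Non-convex Optimization via Curved Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how many stochastic gradients are needed to find a $(\delta,\epsilon)$-stationary point of a $G$-Lipschitz function on $\mathbb R^d$. The result covers every noise level $\sigma>0$ and every dimension above a polylogarithmic threshold. With initial gap $F^*$, the answer is
$$\tilde\Theta\left(\frac{F^*}{\delta}\left[\frac{\sigma^2}{\epsilon^3}+\min\left\{\frac{G^2}{\epsilon^3},\ \frac{\sqrt d\,G+d\,\sigma}{\epsilon^2}\right\}\right]\right).$$
This identifies when the dimension-free rate of momentum and Adam-type methods can be improved. The upper bound runs the online-to-non-convex conversion with a logistic surrogate and re-measures a small fraction of the gradients. The lower bound shows that the product $d\sigma$ is unavoidable, so the costs of noise and of non-smoothness do not simply add.

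## 1. Introduction

The online-to-non-convex (O2NC) conversion lets an online learner choose the steps of an optimizer (Cutkosky et al., 2023). With linear losses, it finds a $(\delta,\epsilon)$-stationary point using
$$O\big(F^*(G^2+\sigma^2)\,\delta^{-1}\epsilon^{-3}\big)\tag{1}$$
stochastic gradients. The same approach gives corresponding rates, under a closely related stationarity notion, for momentum and for variants of Adam (Zhang and Cutkosky, 2024; Ahn and Cutkosky, 2024).

Xie et al. (2026) recently used one reduction to analyze both Adam and online learning with curved losses. Their Adam rates scale with $(G+\sigma)^2$, while their regression bounds exploit curvature at the price of a dimension factor. This suggests a question: can a learner for curved losses produce a faster optimizer, and how much faster can any optimizer be?

The known optimality of (1) does not answer this. The lower bounds of Cutkosky et al. (2023) and Kornowski (2026a) choose the dimension to grow with the accuracy. In a given dimension, Davis et al. (2022) improve on (1), but they need exact function values and exact gradients. We settle the question for the stochastic gradient oracle.

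**Our Result I: Faster Rates from Curved Losses.** We give an algorithm using $\tilde O\big(F^*\delta^{-1}(\sigma^2\epsilon^{-3}+(\sqrt dG+d\sigma)\epsilon^{-2})\big)$ gradients. Its leading term contains neither $G$ nor $d$. It needs only bounded variance and uses no function values.

**Our Result II: A Matching Lower Bound.** The better of our algorithm and (1) is optimal among all randomized algorithms, up to logarithmic factors. Both results extend to noise whose variance in each direction is at most $\tau^2\le\sigma^2$, with $d\tau$ in place of $d\sigma$.

*Table 1. Bounds divided by $F^*/\delta$, omitting logarithms.*

| Work | Oracle | Bound | Type |
|---|---|---|---|
| Cutkosky et al. (2023) | stochastic gradients | $(G^2+\sigma^2)\epsilon^{-3}$ | upper; tight for $\sigma\asymp G$ in high dimension |
| Kornowski (2026a) | exact | $G^2\epsilon^{-3}$ | lower, in high dimension |
| Davis et al. (2022) | exact values and gradients | $dG\epsilon^{-2}$ | upper |
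| Theorems 1 and 2, with (1) | stochastic gradients | $\sigma^2\epsilon^{-3}+\min\{G^2\epsilon^{-3},(\sqrt dG+d\sigma)\epsilon^{-2}\}$ | upper and lower |

**Techniques.** *(i)* At a non-stationary point, one direction descends along every nearby gradient. Its losses therefore have a fixed sign, and it can absorb a curvature penalty that stabilizes the learner. Noise biases this penalty, so we compute it only from gradients that are selected by their leverage and measured again. *(ii)* For the lower bound, we realize a random vector field as the gradient of one fixed function, using oscillations at a scale that the algorithm cannot locate. The field is chosen so that noise in a few directions hides a high-dimensional descent direction. We then chain many such problems while reusing coordinates.

**Organization.** Section 2 gives the setup. Sections 3 and 4 present the upper and lower bounds, and Section 5 concludes. Related work and all proofs are in the appendices.

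## 2. Setup

Norms are Euclidean, and $\|v\|_\Sigma^2=v^\top\Sigma v$. The letters $c$ and $C$ denote positive absolute constants.

**Assumption 1.** $F:\mathbb R^d\to\mathbb R$ is differentiable and $G$-Lipschitz, and $F(x_0)-\inf F\le F^*$.

**Assumption 2.** A query at $x$ returns $g$, drawn with fresh randomness. The noise $\xi=g-\nabla F(x)$ satisfies
$$\mathbb E\xi=0,\qquad \mathbb E\|\xi\|^2\le\sigma^2,\qquad \mathbb E\,\xi\xi^\top\preceq\tau^2I.$$

The usual bounded-variance assumption is the case $\tau=\sigma$. Without loss of generality, $\sigma/\sqrt d\le\tau\le\sigma$.

**Definition 1** (Goldstein, 1977; Zh. et al., 2020)**.** Let $\mathcal G_\delta(x)$ be the distance from the origin to the closed convex hull of $\{\nabla F(y):\|y-x\|\le\delta\}$. The point $x$ is $(\delta,\epsilon)$-stationary if $\mathcal G_\delta(x)\le\epsilon$.

Let $\mathsf Q$ be the least query budget with which some randomized algorithm outputs such a point, with probability at least $2/3$, on every instance.

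Projecting the origin onto the convex hull gives a vector $u$, with $\|u\|\le1$, such that
$$\langle\nabla F(y),u\rangle\le-\mathcal G_\delta(x)\quad\text{whenever }\|y-x\|\le\delta.\tag{2}$$
We take $u=0$ if $\mathcal G_\delta(x)=0$. This vector will be the learner's comparator.

## 3. Faster Rates from Curved Losses

### 3.1 The Surrogate and the Algorithm

We add a $\ln\cosh$ term to the linear O2NC loss. It is a two-sided logistic loss, since
$$2\ln\cosh(s/2)=\ln(1+e^{s})+\ln(1+e^{-s})-2\ln2 .$$
The same function serves as the optimism term of AIOLI (Jézéquel et al., 2020; Xie et al., 2026). Fix $\alpha=2^{-15}$.

**Algorithm 1** (O2NC with a logistic surrogate)**.** Start at $x=x_0$ and run $K$ epochs. Begin each epoch with the density $\pi_1(w)\propto e^{-\lambda\|w\|^2/2}$ on the unit ball. For $t=1,\dots,n$:

1. Let $w_t$ and $\Sigma_t$ be the mean and covariance of $\pi_t$.
2. Draw $y_t$ uniformly from the segment $[x,\,x+\delta w_t/n]$. Then set $x\leftarrow x+\delta w_t/n$.
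3. Query $g_t$ at $y_t$. Draw $I_t\sim\mathrm{Bernoulli}(q_t)$, where $q_t=\min\{1,\eta^2\|g_t\|_{\Sigma_t}^2/(64\alpha^2)\}$.
4. If $I_t=1$, let $h_t$ be the average of $b$ further queries at $y_t$.
5. Set $\pi_{t+1}\propto\pi_te^{-\ell_t}$, where the second term below is omitted if $I_t=0$:
$$\ell_t(w)=\eta\langle g_t,w\rangle+I_t\,\alpha\ln\cosh\Big(\frac{\eta\langle h_t,w\rangle}{2\alpha\sqrt{q_t}}\Big).$$

Return the starting point $\bar x$ of a uniformly random epoch.

### 3.2 Convergence Guarantee

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold, $\epsilon\le G$, and $F^*\ge\delta\epsilon$. Set $\lambda=d\ln(3G/\epsilon)$ and*
$$\eta=\alpha\min\Big\{\frac{\sqrt\lambda}{G},\frac{\lambda\epsilon}{\sigma^2},\frac1\tau\Big\},\quad b=\Big\lceil\frac1{\eta\epsilon}\Big\rceil,\quad n=\Big\lceil\frac{3\lambda}{2\eta\epsilon}\Big\rceil,\quad K=\Big\lceil\frac{F^*}{\delta\epsilon}\Big\rceil .$$
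*Then $\mathbb E\,\mathcal G_\delta(\bar x)\le10\epsilon$, and the expected number of queries is*
$$O\left(\frac{F^*}{\delta}\left[\frac{\sigma^2}{\epsilon^3}+\frac{\sqrt\lambda\,G+\lambda\tau}{\epsilon^2}\right]\right).$$

Rescaling $\epsilon$ and applying Markov's inequality to both expectations gives the same bound on $\mathsf Q$.

The proof, in Appendix B, rests on two one-step estimates. Write $\nabla_t=\nabla F(y_t)$, and let $\mathbb E_t$ condition on $y_t$ and the past. Define the mix loss $m_t=-\ln\mathbb E_{w\sim\pi_t}e^{-\ell_t(w)}$.

**Lemma 1.** $\ \mathbb E_t m_t\ge\eta\langle\nabla_t,w_t\rangle+2\eta^2\|\nabla_t\|_{\Sigma_t}^2-82\eta^2\sigma^2/\lambda$.

**Lemma 2.** *For each fixed $w$ in the unit ball,*
$$\mathbb E_t\ell_t(w)\le\eta\langle\nabla_t,w\rangle+\tfrac\eta2|\langle\nabla_t,w\rangle|+\frac{\eta^2\tau^2}{8\alpha b}.$$

With linear losses, the stability term $\|\nabla_t\|_{\Sigma_t}^2$ would enter Lemma 1 with a negative sign and produce the $G^2$ in (1). Curvature reverses this sign. The surplus also bounds how often Step 4 runs.

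## 4. A Matching Lower Bound

Let $\Lambda=\ln\big(e+F^*(G+\sigma)/(\delta\epsilon^2)\big)$.

**Theorem 2.** *Suppose that $0<\sigma/\sqrt d\le\tau\le\sigma$, $d\ge C\Lambda^2$, $G\ge C\Lambda\epsilon$, and $F^*\ge C\Lambda\delta\epsilon$. Then*
$$\mathsf Q\ge\frac{c}{\Lambda^{5/2}}\cdot\frac{F^*}{\delta}\left[\frac{\sigma^2}{\epsilon^3}+\min\left\{\frac{G^2}{\epsilon^3},\frac{\sqrt d\,G+d\,\tau}{\epsilon^2}\right\}\right].$$

The proof is in Appendix C. Together with Theorem 1 and (1), this gives the formula in the abstract.

### 4.1 Understanding the Term $d\tau$

The following picture motivates the proof. Let $\zeta$ be a hidden unit vector. Suppose that the true gradients at scattered points are distributed as
$$\big(Y,\ \epsilon-\langle Y,\zeta\rangle\big),\qquad Y\sim\mathcal N(\epsilon\zeta,s^2I).$$
Every gradient has inner product $\epsilon$ with $(\zeta,1)$, so no point is stationary. The average gradient is $(\epsilon\zeta,0)$, so descending requires learning $\zeta$.

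Now add noise of variance $\tau^2$ to the last coordinate. A query carries about $\epsilon^2/s^2+s^2/\tau^2$ nats of information, and about $d$ nats are needed. The choice $s^2=\epsilon\tau$ forces $d\tau/\epsilon$ queries.

### 4.2 Realizing Random Gradients

A gradient field is curl-free, so nearby queries might reveal the noisy coordinate. The next lemma rules this out.

Let $V(X,\omega)$ be a random vector field, and let $S(X)$ be covariance matrices. The associated *sampling oracle* accepts two kinds of queries:

- A *new* query at $X$ draws a fresh $\omega$, stores $V(X,\omega)$, and returns it plus $\mathcal N(0,S(X))$ noise.
- A *repeat* names an earlier new query and returns its stored vector plus fresh noise with the same covariance.

**Lemma 3** (Realization)**.** *Consider a random instance $(f,V,S)$ with $f$ smooth and $\mathbb E_\omega V(X,\omega)=\nabla f(X)$. Suppose that $V$ and $S$ are bounded and Lipschitz in $X$, and that $S\succeq s_0I$ for some $s_0>0$, all uniformly over instances and $\omega$.*

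*For every $T$-query algorithm $\mathcal A$ and every $\theta>0$, there are a random smooth function $F$ and a $T$-query algorithm $\mathcal A'$ for the sampling oracle such that:*

1. *$|F-f|\le\theta$, and every $\nabla F(X)$ lies within $\theta$ of the closed convex hull of $\{V(X,\omega)\}_\omega$.*
2. *The output of $\mathcal A$, run with answers $\nabla F(X)+\mathcal N(0,S(X))$, can be coupled to equal the output of $\mathcal A'$ on the same instance with probability at least $0.98$.*

### 4.3 More Implications

Take $\tau=\sigma$ and ignore logarithms.

**When the dimension-free rate is optimal.** The rate (1) is optimal exactly when $G\lesssim\sigma$ or $d\gtrsim G^2/(\epsilon\max\{\epsilon,\sigma\})$. In all other cases, Algorithm 1 improves on it.

**Noise and non-smoothness interact.** Let $\sigma=d^{1/2}\epsilon$ and $G=d^{3/4}\epsilon$, and count queries in units of $F^*/(\delta\epsilon)$. The statistical term is $d$, and exact gradients would need only $d^{5/4}$ queries. The true complexity is $d^{3/2}$.

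## 5. Conclusion

Linear and logistic surrogates together attain the optimal stochastic gradient complexity in the range of Theorem 2. The result counts oracle calls. Algorithm 1 needs moments of log-concave distributions, and attaining its rate with an update as cheap as Adam's remains open. Our lower bound does not cover oracles that return function values or reuse one noise sample at several points.

## A. Related Work

**Dimension-dependent optimization.** The closest algorithm is the cutting-plane method of Davis et al. (2022), which also searches for the vector in (2). Deterministic algorithms need exponentially many queries in the dimension (Kornowski, 2026b). Marsden et al. (2025) separate $G$ from $\sigma$ for convex objectives and ask whether the costs of noise and dimension add. Theorem 2 gives a negative answer to the non-convex analogue.

**Online learning.** Our learner is exponential weights with a Gaussian prior (see van der Hoeven et al., 2018). The noiseless factor $\sqrt d$ has a counterpart in the optimal regret for online inverse optimization (Sakaue, 2026a,b; Gupta et al., 2026). Step 3 of Algorithm 1 is modeled on online leverage-score sampling (Cohen et al., 2016).

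**Lower-bound constructions.** Chains of hidden directions follow Carmon et al. (2020). For smooth objectives, low-dimensional lower bounds appear in *Gradient Descent is Optimal for Nonconvex Optimization when $d\ge7$* (arXiv:2612.39689) and *Finding Stationary Points in Fixed Dimension* (arXiv:2612.42959). Sending off-path points backward is an idea of Hirsch et al. (1989). Our dyadic lifetimes resemble those of Hazan and Seshadhri (2009). Lemma 10 is the classical lamination construction (see Müller, 1999).

## B. Omitted Details for Section 3

Write $\xi_t=g_t-\nabla_t$. For the analysis, let $h_t$ be drawn in every round, and write $\xi_t'=h_t-\nabla_t$. Given $y_t$ and the past, $h_t$ is independent of $(g_t,I_t)$. Each $\ell_t$ is convex, so Lemma 8 applies to $\pi_t$.

### B.1 Proof of Lemma 1

Drop the index $t$, except in $w_t$. For $w\sim\pi$, put $W=w-w_t$ and $Z=\eta\langle h,w\rangle/(2\alpha\sqrt q)$. Hölder's inequality gives
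$$\eta\langle g,w_t\rangle-m\le\tfrac13\ln\mathbb E_\pi e^{-3\eta\langle\nabla,W\rangle}+\tfrac13\ln\mathbb E_\pi e^{-3\eta\langle\xi,W\rangle}+\tfrac I3\ln\mathbb E_\pi e^{-3\alpha\ln\cosh Z}.$$
We have $\eta\|\nabla\|_\Sigma\le\eta G/\sqrt\lambda\le\alpha$. By Lemma 8, the first two terms are at most $18\eta^2\|\nabla\|_\Sigma^2$ and $\frac32\eta^2\|\xi\|^2/\lambda$.

Let $\rho=\eta\|h\|_\Sigma/(2\alpha\sqrt q)$ be the standard deviation of $Z$. The density bound in Lemma 8 gives $|Z|\ge\rho/4$ with probability at least $1/2$. Also, $\ln\cosh s\ge\frac13\min\{s^2,1\}$. With $r=\alpha\min\{\rho^2/16,1\}$, it follows that
$$\mathbb E_\pi e^{-3\alpha\ln\cosh Z}\le\tfrac12(1+e^{-r})\le e^{-r/4}.$$
Averaging over $I$ bounds the third term by $-qr/12$, where
$$\frac{qr}{12}=\frac{\eta^2}{768\alpha}\min\Big\{\|h\|_\Sigma^2,\|g\|_\Sigma^2,\frac{64\alpha^2}{\eta^2}\Big\}\ge40\eta^2\Big(\tfrac12\|\nabla\|_\Sigma^2-\|\xi\|_\Sigma^2-\|\xi'\|_\Sigma^2\Big).$$
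Both noise terms have expectation at most $\sigma^2/\lambda$. Adding the three bounds proves the lemma. ∎

### B.2 Proof of Lemma 2

Condition on $g_t$, and assume $q_t>0$. We use $(\ln\cosh)''\le1$ and $\ln\cosh s\le|s|$. The variable $\langle\xi_t',w\rangle$ is centered and has variance at most $\tau^2/b$. Hence the curved term has expectation at most
$$q_t\alpha\left[\frac{\eta|\langle\nabla_t,w\rangle|}{2\alpha\sqrt{q_t}}+\frac{\eta^2\tau^2}{8\alpha^2q_tb}\right]\le\frac\eta2|\langle\nabla_t,w\rangle|+\frac{\eta^2\tau^2}{8\alpha b}.$$
The linear term is unbiased. ∎

### B.3 Proof of Theorem 1

**One epoch.** Condition on the starting point $x$ of an epoch. Let $\mathcal G=\mathcal G_\delta(x)$, and take $u$ from (2). All queries of the epoch lie within $\delta$ of $x$.

Let $B$ be the ball of radius $r=\epsilon/(3G)$ centered at $(1-r)u$. It lies in the unit ball, and $\pi_1(B)\ge e^{-\lambda/2}r^d=e^{-3\lambda/2}$. For $w\in B$ we have $\langle\nabla_t,w\rangle\le-\mathcal G+2rG$. The map $s\mapsto s+|s|/2$ is increasing and subadditive, so
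$$\langle\nabla_t,w\rangle+\tfrac12|\langle\nabla_t,w\rangle|\le-\mathcal G/2+\epsilon .$$
Telescoping and Jensen's inequality give
$$\sum_tm_t=-\ln\mathbb E_{\pi_1}e^{-\sum_t\ell_t}\le\frac{3\lambda}2+\mathbb E_{w\sim\pi_1(\cdot\mid B)}\sum_t\ell_t(w).$$
Apply Lemmas 1 and 2. By the tuning, each of $3\lambda/(2\eta n)$, $82\eta\sigma^2/\lambda$ and $\eta\tau^2/(8\alpha b)$ is at most $\epsilon$. Therefore
$$\frac1n\,\mathbb E\sum_t\Big(\langle\nabla_t,w_t\rangle+2\eta\|\nabla_t\|_{\Sigma_t}^2\Big)\le4\epsilon-\frac{\mathcal G}2 .$$

**O2NC conversion.** Since $y_t$ is uniform on the step, the expected change of $F$ in round $t$ is $(\delta/n)\,\mathbb E\langle\nabla_t,w_t\rangle$. The total change is at least $-F^*\ge-K\delta\epsilon$. Averaging over epochs yields
$$\frac12\,\mathbb E\,\mathcal G_\delta(\bar x)+\frac{2\eta}{nK}\sum_{\text{all rounds}}\mathbb E\|\nabla_t\|_{\Sigma_t}^2\le5\epsilon .\tag{3}$$
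This proves the accuracy claim.

**Counting queries.** We have $\mathbb E_tq_t\le C\eta^2(\|\nabla_t\|_{\Sigma_t}^2+\sigma^2/\lambda)$. By (3), the average of $\mathbb Eq_t$ over all rounds is $O(\eta\epsilon)$. Since $b\le1+1/(\eta\epsilon)$ and $q_t\le1$, the expected number of queries is $O(nK)$. ∎

## C. Omitted Details for Section 4

We work in normalized units and rescale at the end. Let $N=2^J$. A point is
$$X=(x^0,\dots,x^J,\ z,\ y,\ a,\ a'),\qquad x^m,y\in\mathbb R^k,\quad z,a,a'\in\mathbb R,$$
padded with unused coordinates. The starting point is the origin.

An instance is specified by *keys* $\zeta_1,\dots,\zeta_N\in\mathbb R^k$ with norms in $[0.9,1.1]$. Write $\hat\zeta_j=\zeta_j/\|\zeta_j\|$. The coordinate $z$ is a clock. Each key is learned in the block $y$ and then stored in one of the blocks $x^m$.

Let $\delta_0$ be a sufficiently small absolute constant. "Near $X$" means within distance $\delta_0$ of $X$. Statements about derivatives of Lipschitz functions hold almost everywhere.

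### C.1 A Chain that Reuses Coordinates

Let $L_j=2^{m(j)}$ be the largest power of two dividing $j$. At time $z$, key $j$ has age $t=z-j$. It is

- *young* for $t\in[0,0.01]$,
- *locked* for $t\in[0.01,1.5L_j]$,
- *expiring* for $t\in[1.5L_j,1.9L_j]$.

It is *alive* in any of these periods. Key $N$ stays locked forever. Keys of the same level $m(j)$ have lifetimes separated by at least $0.1$.

The *floor* of a living key is $\phi_j(z)=2+\min\{100t,\ 10L_j+2t\}$. It has the following properties.

- **(F1)** $\phi_j\ge2$ and $\phi_j'\ge2$. Moreover, $\phi_j\le3$ while $j$ is young, and $\phi_j\ge12$ once $t\ge0.1$.
- **(F2)** While $j$ expires, key $j+L_j$ is locked, and $\phi_{j+L_j}\ge2+20L_j>\phi_j$.

Let $\varrho_m(z)$ equal $10\phi_j(z)$ while a key $j$ of level $m$ is locked, and $0$ while no such key is alive. Interpolate linearly over the young and expiring periods. Then $\varrho_m$ is $C$-Lipschitz.

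Define the *walls*
$$\|x^m\|-2\varrho_m-1\qquad\text{and}\qquad H_j=\tfrac12\varrho_{m(j)}-1-\langle\hat\zeta_j,x^{m(j)}\rangle,$$
and the penalty
$$P(x,z)=\max\Big\{0,\ \max_m\big(\|x^m\|-2\varrho_m-1\big),\ \max_{j\text{ alive}}\min\{\phi_j,H_j\}\Big\}.$$
At either end of a lifetime, $\varrho_{m(j)}=0$ and $H_j\le\|x^{m(j)}\|-1$. Hence $P$ is continuous and $C$-Lipschitz. A wall or floor is *active* at a point where it equals $P$.

**Lemma 4.** *For every $(x,z)$ there is a direction $v$ with $\|v\|\le C\sqrt J$ and $v_z=\pm1$ such that, near $(x,z)$,*
$$\partial_vP\le0\qquad\text{and}\qquad\partial_v(P-z)\le-1 .$$
*Moreover, $v_z=-1$ only if a floor is active somewhere near $(x,z)$.*

*Proof.* Let $p^m=\varrho_m(z)\hat\zeta_j$, where $j$ is the living key of level $m$, and let $p^m=0$ if there is none. Put
$$u^m=\frac{p^m-x^m}{\varrho_m+1+P},$$
evaluated at $(x,z)$. Since $\|x^m\|\le2\varrho_m+1+P$, we have $\|u^m\|\le3$.

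Consider a wall of block $m$ that is active at a nearby point. It is convex in $x^m$, and its value at $(p^m,z)$ is at most $-\varrho_m/2-1$. Its derivative along $p^m-x^m$ is therefore at most $-\varrho_m/2-1-P+C\delta_0$. So its derivative along $u^m$ is at most $-1/2$.

Take a large constant multiple of $(u^m)_m$ as the $x$-part of $v$. Every active wall then decreases at rate at least $2$, for either sign of $v_z$.

If no floor is active nearby, take $v_z=1$. Otherwise $P>0$ nearby, and we take $v_z=-1$. The floors then also decrease at rate at least $2$. ∎

### C.2 The Function and the Random Field

Let $\chi(s)=\min\{1,\max\{0,2-s\}\}$. Let $[t_1,t_2,t_3,t_4](t)$ denote the continuous piecewise linear function that equals $1$ on $[t_2,t_3]$ and vanishes outside $[t_1,t_4]$.

Fix parameters $M\ge0$ and $p\in(0,1]$. Put $R=C_1(1+M\sqrt k)$ for a large constant $C_1$, and $c_0=10^{-4}$. For $j\in[N]$ and $t=z-j\in[-\frac12,\frac12)$, define
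$$\begin{aligned}
\kappa(y)&=\tfrac18\|y\|+1-\langle\zeta_j,y\rangle,\\
\mathcal T&=3\,[-0.1,\,0,\,0.01,\,0.1](t)+\min\{\kappa,0\},\\
D(y)&=\chi(\|y\|/R)\,\big(\tfrac{15}8\|y\|+1-\max\{\kappa,-5\}\big),\\
\Gamma(x,z)&=[-0.3,\,-0.2,\,0.3,\,0.4](t)\;\chi(P-5),\\
\gamma(x,z)&=[-0.4,\,-0.35,\,0.15,\,0.2](t)\;\chi(P-7),\\
\beta(y)&=\chi(4\|y\|/R)\,\zeta_j-y/\max\{R,\|y\|\}.
\end{aligned}$$
For other values of $z$, set $\mathcal T=\Gamma=\gamma=0$. Let
$$U=2\|y\|-\Gamma D,\qquad f=\max\big\{-N-3,\ -z+\max\{P,\mathcal T\}+c_0U\big\}.$$

The term $\mathcal T$ blocks progress until $y$ aligns with $\zeta_j$. The gate $\Gamma$ turns on a slope toward $\zeta_j$. The gate $\gamma$ will turn on fluctuations that hide this slope.

The function $D$ is $C$-Lipschitz, and $0\le D\le2\min\{\|y\|,2R\}+6$. Thus $f$ is $CR$-Lipschitz, and it is $C$-Lipschitz in $y$. The map $\beta$ is bounded and $(C/R)$-Lipschitz.

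Let $\bar f$ and $\bar\Gamma$ be the convolutions of $f$ and $\Gamma$ with a smooth symmetric kernel of radius $\delta_0/2$. Take the kernel to be a product of one in $(x,z)$ and one in $y$.

The seed $\omega=(g,\upsilon,A)$ has three independent parts:

- $g\sim\mathcal N(0,I_k)$, replaced by $0$ if its norm exceeds $2\sqrt k$;
- $\upsilon$ is uniform on $[-c_0/128,\,c_0/128]$;
- $A=1/p$ with probability $p$, and $A=0$ otherwise.

Regarding $g$ as a vector in the block $y$, set
$$W=\nabla\bar f+\gamma M\big(g-\langle g,\beta(y)\rangle e_a\big)+\upsilon e_a,\qquad V=A(W+e_{a'})-e_{a'} .$$
Then $\mathbb E_\omega V=\nabla\bar f$ and $\|V\|\le CR/p$.

The oracle noise is
$$\frac{\sigma}{\sqrt{2d}}\,\xi_0+c\tau\big(\xi_1e_a+\xi_2\nabla\bar\Gamma(X)\big),\tag{4}$$
where $\xi_0\in\mathbb R^d$ and $\xi_1,\xi_2\in\mathbb R$ are independent standard Gaussians. It satisfies Assumption 2 for small $c$, because $\bar\Gamma$ is $C$-Lipschitz. The hypotheses of Lemma 3 hold for $\bar f$, $V$ and this noise.

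### C.3 Absence of Stationary Points

**Lemma 5.** *Suppose that $P-z\ge-N-1$ at $X$. Then there is a vector $v$ with $\|v\|\le C\sqrt J$ such that $\langle V(X',\omega),v\rangle\le-1$ for all $\omega$ and all $\|X'-X\|\le\delta_0/2$.*

*Proof.* It suffices to find $v$ with $\langle W,v\rangle\le-c$. After rescaling so that $\langle W,v\rangle\le-1$, set $v_{a'}=1$. This gives $\langle V,v\rangle=A(\langle W,v\rangle+1)-1\le-1$.

The truncation at $-N-3$ is inactive near $X$. Let $\partial_r$ denote the radial derivative in $y$. We have $\partial_r\kappa=(\kappa-1)/\|y\|$, and $\chi$ is nonincreasing. Also, $\mathcal T\ge P$ forces $\kappa\ge-3$. These facts give
$$\partial_rU\ge\frac18-\frac6{\|y\|},\qquad\partial_r\max\{P,\mathcal T\}\ge-\frac4{\|y\|}.\tag{5}$$

**Case 1: $t\in[-0.15,0.25]$, $P\le5$ and $\kappa\ge-4$ at $X$.** Near $X$ we have $\Gamma=1$ and $\kappa>-5$.

Wherever $\beta$ has a $\zeta_j$ term, $U=\frac14\|y\|-\langle\zeta_j,y\rangle$. There $\partial_{\zeta_j}U\le-\frac12$ and $\partial_{\zeta_j}\mathcal T\le0$. At every point, either the coefficient of $\zeta_j$ in $\beta$ is $1$, or the radial part of $\beta$ has length at least $1/4$. By (5), each nearby point $X'$ satisfies
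$$\partial_{\beta(y')}f\le-c_0/32+5/R .$$

Take $v=\beta(y)+e_a$. Replacing $\beta(y')$ by $\beta(y)$ costs at most $C/R$. The fluctuation contributes
$$\gamma M\langle g,\beta(y)-\beta(y')\rangle\le CM\sqrt k/R,$$
and $\upsilon$ contributes at most $c_0/128$. For large $C_1$, we get $\langle W,v\rangle\le-c_0/64$.

**Case 2: $t\in[0.25,0.45]$ and $\|y\|\ge100$.** Near $X$ we have $\gamma=0$ and $\mathcal T\le P$. By (5), the direction $v=-y/\|y\|$ gives $\langle W,v\rangle\le-c_0/32$.

**Case 3: all remaining points.** Take $v$ from Lemma 4. It is orthogonal to the random terms of $W$.

Near $X$ we have $\mathcal T\le P$. Indeed, either the trapezoid in $\mathcal T$ vanishes nearby, or $P>5$ at $X$, or $\kappa<-4$ at $X$. Hence
$$\partial_vf\le-1-c_0D\,\partial_v\Gamma .$$
Since $\partial_vP\le0$, the factor $\chi(P-5)$ does not decrease along $v$. It remains to consider the two ramps of the trapezoid in $\Gamma$.

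The rising ramp can hurt only if $v_z=-1$. In that case a floor is active nearby. All living keys have age at least $0.6$ at these times, so $P>7$ nearby by (F1), and $\Gamma$ vanishes.

On the falling ramp, $\|y\|<100$ because Case 2 does not apply. The ramp then costs at most $c_0\cdot10\cdot208<1/4$.

Thus $\partial_vf\le-3/4$ near $X$, which gives $\langle W,v\rangle\le-3/4$. ∎

### C.4 What a Query Can See

Call $X$ *$i$-generic* if $\langle\zeta_j,w\rangle\le\|w\|/10$ for all $j\ge i$ and both $w\in\{x^{m(j)},y\}$.

Define $P_i$ like $P$, but treat each key $j\ge i$ differently: its term is $\phi_j$ while it is locked, and is omitted otherwise. The *$i$-truncated* construction makes the following changes:

- use $P_i$ in place of $P$;
- for $j\ge i$, replace $\min\{\kappa,0\}$ by $0$ and $\max\{\kappa,-5\}$ by $\kappa$;
- drop the truncation at $-N-3$.

**Lemma 6.** *If $X$ is $i$-generic for some $i\le N$, then $P-z\ge-N-1$ at $X$. Moreover, $V(X,\omega)$ and the noise (4) coincide with their $i$-truncated versions.*

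*Proof.* Near $X$, every key $j\ge i$ satisfies $\langle\hat\zeta_j,x^{m(j)}\rangle\le\|x^{m(j)}\|/8+1$ and $\kappa\ge0$.

Suppose that such a key is locked. If the norm wall of its block is at least $\phi_j$, then replacing the key's term by $\phi_j$ does not change $P$. Otherwise $\|x^{m(j)}\|<21\phi_j+1$, and
$$H_j\ge5\phi_j-2-(21\phi_j+1)/8\ge\phi_j,$$
so its term equals $\phi_j$.

By (F2), the term of an expiring key $j\ge i$ can be dropped. So can that of a young key $j>i$, because key $j-1$ is then locked with floor at least $12$.

Thus $P=P_i$, except possibly while key $i$ is young. During that period $P_i\le P\le\max\{P_i,3\}$ and $\mathcal T=3$. In all cases, $\max\{P,\mathcal T\}$, $\Gamma$ and $\gamma$ are unchanged.

Finally, $P\ge\phi_N\ge2(z-N)$ for $z\ge N+0.01$. Hence $P-z\ge-N-1$ near $X$, and the truncation at $-N-3$ is inactive. ∎

We now describe how the $i$-truncated construction depends on $\zeta=\zeta_i$ at an arbitrary point. The gates depend only on keys before $i$. By (F1), they vanish for $z\ge i+0.1$. So later keys play no role, and $\zeta$ matters only when $|z-i|\le\frac12$.

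In this range, $\bar\Gamma\ne0$ implies $\gamma=1$. Calling a quantity *known* if it does not depend on $\zeta$, we have
$$\bar f=\text{known}-c_0\,\bar\Gamma(x,z)\,\langle\zeta,\Pi(y)\rangle,\tag{6}$$
where $\Pi$ is the convolution of $\chi(\|y\|/R)\,y$ with the kernel. It satisfies $\|\Pi\|\le2R$. Its Jacobian $\Pi'$ has operator norm at most $C$ and equals $I$ for $\|y\|\le R/2$.

Put $B=-c_0\bar\Gamma\,\Pi'^\top$ and $Y=B\zeta+Mg$. Substituting $Mg=Y-B\zeta$ into the definition of $W$ gives
$$W=(\text{known function of }Y)+\big(\langle w_1,\zeta\rangle+r\|\zeta\|^2+\upsilon\big)e_a+\langle w_2,\zeta\rangle\nabla\bar\Gamma .\tag{7}$$
Explicitly, with $\chi_1=\chi(4\|y\|/R)$,
$$w_1=-\gamma\Big(\chi_1Y+\frac{B^\top y}{\max\{R,\|y\|\}}\Big),\qquad w_2=-c_0\Pi(y),\qquad r=-c_0\chi_1\bar\Gamma .$$
In particular, $\|w_1\|,\|w_2\|\le CR$ and $|r|\le c_0$.

### C.5 The Cost of Each Key

We use three settings of the parameters. In each, $c$ is a sufficiently small constant.

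| Setting | $M$ | $p$ | $T_0$ |
|---|---|---|---|
| I | $0$ | $1$ | $\lfloor ck\sigma^2/d\rfloor$ |
| II | $1\le M\le\sqrt\tau$ | $1$ | $\lfloor ckM^2\rfloor$ |
| III | $1$ | any | $\lfloor ck/p\rfloor$ |

**Lemma 7.** *Let $T=NT_0\ge1$ and $k\ge C\ln(2T)$. Draw the keys independently from $\mathcal N(0,I/k)$, conditioned on having norms in $[0.9,1.1]$. With probability at least $0.9$, an algorithm making fewer than $T$ queries to the sampling oracle outputs an $N$-generic point.*

*Proof.* Pad the run so that the output is query number $T$, and regard it as a new query. Divide the run into $N$ phases of $T_0$ queries.

Consider a modified game with unconditioned Gaussian keys, in which new queries of phase $i$ are answered by the $i$-truncated construction. Removing the conditioning costs $CNe^{-ck}$ in probability. By Lemma 6, the two games then agree as long as every new query in each phase $i$ is $i$-generic. It therefore suffices to bound the probability of a violation in the modified game.

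For $j>i$, the queries of phase $i$ are independent of $\zeta_j$. Each violates the condition for $j$ with probability at most $2e^{-ck}$.

For $j=i$, condition on the earlier keys, all randomness of earlier phases, and the algorithm's coins. Then $\zeta=\zeta_i$ still has law $\mathcal N(0,I/k)$. Repeats of queries from earlier phases do not depend on it. We show that the answers in phase $i$ can be generated from linear measurements of total cost at most $k/1600$, in the sense of Lemma 9.

**Setting I.** Here $R=C_1$. By (6), an answer is an affine function of $\zeta$ with operator norm at most $C$, plus noise. By the first term of (4), its cost is at most $Cd/\sigma^2$.

**Preparation for Settings II and III.** We make three changes.

First, do not truncate $g$. Second, end the phase if $\|w_1\|$ exceeds its bound $CR$. Over the whole run, these changes matter with probability at most $CTe^{-ck}$.

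Third, replace $\|\zeta\|^2$ in (7) by the nearest multiple $\varsigma$ of $1/(10^4T)$. Because $\upsilon$ is uniform, this changes the law of each stored vector by at most $64/(10^4T)$ in total variation. The total change is below $0.01$.

We take a union bound over the $O(T)$ possible values $\varsigma\le2$. It thus suffices to analyze the experiment in which $\varsigma$ is a fixed constant and $\zeta\sim\mathcal N(0,I/k)$. In that experiment, $Y$ is a linear measurement of cost at most $C/M^2$. Given $Y$, the rest of (7) depends on $\zeta$ only through $\langle w_1,\zeta\rangle$ and $\langle w_2,\zeta\rangle$.

**Setting II.** Reveal $Y$ at each new query. By (4), every query observes the two scalars with independent Gaussian noise of standard deviation $c\tau$. The cost per query is at most
$$\frac C{M^2}+\frac{CR^2}{k\tau^2}\le\frac{C'}{M^2},$$
where we used $1\le M\le\sqrt\tau$.

**Setting III.** A query with $A=0$ reveals nothing about $\zeta$. When $A\ne0$, reveal $Y$ and both scalars exactly, at total cost $C$. Repeats are then free. By the Chernoff bound, at most $2pT_0$ new queries have $A\ne0$, except with probability $e^{-ck}$. End the phase if this count is exceeded.

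In each setting, the choice of $T_0$ keeps the total cost below $k/1600$. Apply Lemma 9 to the blocks $x^{m(i)}$ and $y$ of every query. All the union bounds together give a failure probability of at most $0.01+CT^2e^{-ck}\le0.1$. ∎

### C.6 Proof of Theorem 2

**Combining the lemmas.** Fix an algorithm with fewer than $NT_0$ queries, and apply Lemma 3 with small $\theta$. The resulting function $F$ has gap at most $N+5$. Its Lipschitz constant is at most $C_2\max\{1,M\sqrt k\}/p$, for an absolute constant $C_2$.

By Lemmas 3 and 7, the output is $N$-generic with probability at least $0.88$. By Lemmas 5 and 6, such a point has $\mathcal G_{\delta_0/2}\ge c/\sqrt J$. By averaging, the same failure probability holds for some fixed $F$.

**Rescaling.** We will have $J\le C\Lambda$. Rescale space so that the radius $\delta_0/2$ becomes $\delta$. Rescale gradients by the factor $s=C\sqrt\Lambda\,\epsilon$, so that $c/\sqrt J$ becomes larger than $\epsilon$. The gap constraint then allows
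$$N\ge\frac{cF^*}{\delta\epsilon\sqrt\Lambda}.$$
In normalized units, the available parameters are
$$\bar G=\frac G{C_2s},\qquad\bar\sigma=\frac\sigma s,\qquad\bar\tau=\frac\tau s,\qquad k_0=\Big\lfloor\frac{d-3}{J+2}\Big\rfloor\ge\frac{cd}\Lambda .$$

**Tuning.** Let $k_1=\min\{k_0,\lfloor\bar G^2\rfloor\}$.

- In Setting I, take $k=k_0$. If $T_0\ge1$, this gives $T_0\ge c\bar\sigma^2/\Lambda$.
- In Setting II, if $\bar\tau\ge1$, take $k=k_1$ and $M=\min\{\sqrt{\bar\tau},\bar G/\sqrt k\}$. This gives $T_0\ge c\min\{k_0\bar\tau,\bar G^2\}$.
- In Setting III, take $k=k_1$ and $p=\sqrt k/\bar G$. This gives $T_0\ge c\min\{\sqrt{k_0}\,\bar G,\bar G^2\}$.

If the proviso in I or II fails, then III already implies the bound stated there.

Each setting respects the Lipschitz constraint and has $\ln(2T)\le C\Lambda$. The hypotheses of the theorem therefore ensure $k\ge C\ln(2T)$, as Lemma 7 requires. Multiplying the largest $T_0$ by $N$ proves the theorem. ∎

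### C.7 Proof of Lemma 3

We may shrink $\theta$, so errors of order $\theta$ suffice.

**A finite library.** Let $\nu_X$ be the law of $V(X,\omega)-\nabla f(X)$, and let $K_X$ be the closed convex hull of its values. Over all $X$ and all instances, the pairs $(\nu_X,K_X)$ form a totally bounded set in the Wasserstein and Hausdorff metrics.

By Lemma 10, there is a finite library of smooth periodic functions with the following property. For each pair, some member $e$ has all its gradients within $\theta$ of $K_X$, and its gradient at a uniform point has law within $\theta$ of $\nu_X$.

**The function.** Fix a smooth cutoff $\psi$ with values in $[0,1]$. It is compactly supported in the open unit cube and equals $1$ on a set of volume at least $1-\theta$.

Tile $\mathbb R^d$ by cubes $Q$ of side $\rho$, using a uniformly shifted grid. Let $X_Q$ be the corner of $Q$, and let $e_Q$ be the library function for $X_Q$. Draw independent uniform offsets $o_Q\in[0,1]^d$, and set
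$$F(X)=f(X)+\sum_Q\psi\Big(\frac{X-X_Q}\rho\Big)\;r_1\rho\;e_Q\Big(\frac X{r_1\rho}+o_Q\Big).$$

Choose $r_1$ so small that the term involving $\nabla\psi$ has norm at most $\theta$. Since $0\in K_X$, the first claim holds for all sufficiently small $\rho$.

The Hessian of $F$ is $O(1/\rho)$. Hence there is $r_2\in(0,1)$, independent of $\rho$, such that $\nabla F$ and $S$ change by at most $\theta$ over distance $r_2\rho$. Take $r_2$ also smaller than the distance from the support of $\psi$ to the boundary of the cube.

**The hidden scale.** Define $\mathcal A'_\rho$ by simulating $\mathcal A$. If a requested point lies within $r_2\rho$ of an earlier new query, repeat the earliest such query. Otherwise make a new query. Call the run *clean* if no distance between two requested points lies in $(r_2\rho,\sqrt d\rho]$.

Fix the instance, the coins of $\mathcal A$, and one seed and one standard Gaussian vector for each time step. The run then depends on $\rho$ only through its sequence of decisions, and there are at most $T!$ such sequences. So at most $T^2T!$ distances occur over all values of $\rho$.

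Take $100\,T^2T!$ sufficiently small values of $\rho$ whose intervals $(r_2\rho,\sqrt d\rho]$ are disjoint. At most one percent of them give an unclean run. By averaging, one fixed $\rho$ gives a clean run with probability at least $0.99$. Use this $\rho$, and let $\mathcal A'=\mathcal A'_\rho$.

**The coupling.** The run of $\mathcal A'$ is independent of the grid. So all its new queries fall where the cutoff equals $1$, except with probability $T\theta$.

On a clean run with this property, each repeat stays in the cube of its source, and each new query enters an unvisited cube. The offset of that cube is still uniform. Therefore $\nabla F(X)$ can be coupled with $V(X,\omega)$ at expected distance $O(\theta)$. A repeat changes the gradient and the covariance by at most $\theta$.

All covariances dominate $s_0I$. Hence, at each step, the two noisy answers can be coupled to agree except with a probability that tends to zero with $\theta$. Taking $\theta$ small enough in terms of $T$ proves the second claim. ∎

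## D. Supporting Lemmas

**Lemma 8.** *Let $\pi$ have a density proportional to $e^{-\lambda\|w\|^2/2}$ times a log-concave function, with mean $\bar w$ and covariance $\Sigma$. For $v\ne0$, put $Z=\langle v,w-\bar w\rangle$ and $\rho=\|v\|_\Sigma$. Then:*

1. *$\Sigma\preceq I/\lambda$ and $\ln\mathbb Ee^Z\le\|v\|^2/(2\lambda)$.*
2. *The density of $Z$ is at most $1/\rho$.*
3. *If $\rho\le1/2$, then $\ln\mathbb Ee^Z\le6\rho^2$.*

*Proof.* The covariance bound is the inequality of Brascamp and Lieb (1976). Applied to every exponential tilt of $\pi$, it bounds the Hessian of the log-moment generating function, which gives the rest of item 1.

The variable $Z/\rho$ is log-concave with mean zero and variance one. Such a variable has density at most $1$ and satisfies $\Pr(|Z/\rho|>s)\le e^{1-s}$ (Lovász and Vempala, 2007, Section 5). This gives item 2 and $\mathbb E|Z|^j\le e\,j!\,\rho^j$. Hence $\mathbb Ee^Z\le1+e\sum_{j\ge2}\rho^j\le1+6\rho^2$. ∎

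**Lemma 9.** *Let $\zeta\sim\mathcal N(0,I_k/k)$. An observer makes a bounded number of adaptively chosen measurements. A measurement $H\zeta+\mathcal N(0,I)$ costs $\|H\|_F^2/k$, and an exact scalar $\langle w,\zeta\rangle$ costs $1$. If the total cost is at most $k/1600$, then every unit vector $u$ chosen by the observer satisfies*
$$\Pr\big(\langle\zeta,u\rangle>1/10\big)\le2e^{-k/3200}.$$

*Proof.* The posterior is $\mathcal N(\mu,\Sigma)$ with $\Sigma\preceq I/k$. A noisy measurement lowers $\operatorname{tr}\Sigma$ by at most $\operatorname{tr}(H\Sigma^2H^\top)\le\|H\|_F^2/k^2$. An exact scalar lowers it by at most $1/k$. So $E=I-k\Sigma$ has trace at most $k/1600$.

The Gaussian integral gives
$$\mathbb E\big[e^{k\|\zeta\|^2/4}\,\big|\,\text{observations}\big]\ge\det\Big(\frac{I+E}2\Big)^{-1/2}e^{k\|\mu\|^2/4}\ge2^{k/2}\,e^{k\|\mu\|^2/4-k/3200}.$$
The left side has expectation $2^{k/2}$. Markov's inequality yields $\Pr(\|\mu\|>1/20)\le e^{-k/3200}$. Finally, $\Pr(\langle\zeta-\mu,u\rangle>1/20)\le e^{-k/800}$. ∎

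**Lemma 10.** *Let $\nu$ be a mean-zero law on a compact convex set $K\subset\mathbb R^d$, and let $\theta>0$. There is a smooth $\mathbb Z^d$-periodic function $e$ whose gradients all lie within $\theta$ of $K$, and whose gradient at a uniform point of $[0,1]^d$ has law within Wasserstein-1 distance $\theta$ of $\nu$.*

*Proof.* By taking conditional means on a fine partition of $K$, we may assume that $\nu$ has finitely many atoms $n_l$. By induction on their number, we construct $e$, compactly supported in the open unit cube, with $\nabla e=n_l$ on an open set whose volume is arbitrarily close to $\nu(n_l)$. For one atom, take $e=0$.

Otherwise, merge $n_1$ and $n_2$ into their weighted mean $\bar n=\mu n_1+(1-\mu)n_2$, and apply the induction hypothesis. Let $\psi$ be a smooth cutoff that is supported in the open set assigned to $\bar n$ and equals $1$ on nearly all of it.

Let $h$ be smooth and periodic with $-\mu\le h'\le1-\mu$. Choose it so that $h'=1-\mu$ on nearly a fraction $\mu$ of its period, and $h'=-\mu$ on nearly all the rest. Add to $e$ the function
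$$s\,\psi(X)\,h\big(\langle n_1-n_2,X\rangle/s\big).$$
On the support of $\psi$, the new gradient lies within $O(s)$ of the segment $[n_1,n_2]$. As $s\to0$, it takes the values $n_1$ and $n_2$ in the required proportions. Extend $e$ periodically. ∎
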